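# A short proof of the finite-sample Cramér-Rao-like bound in quantum metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Khatri, Stilck França, Eisert and Faist related parameter estimation at a fixed success probability to hypothesis testing, and deduced an analogue of the quantum Cramér-Rao bound with explicit finite-sample corrections. Their derivation passes through multi-hypothesis testing, a data-processing argument, and estimates for a branch of the Lambert function. We prove the bound, with the same constants, from the Cauchy-Schwarz inequality and a geometric series. The shorter argument also needs less: it works when the Taylor series of the log-fidelity has a finite radius of convergence, where the original correction term is infinite. Averaging over the two directions of a parameter shift further reduces the relative correction for $n$ copies from $O(n^{-1/2})$ to $O(n^{-1})$.

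---

A quantum sensor records an unknown quantity $t$ in a state $\rho(t)$, from which a measurement must recover it. The best-known limit on this task is the quantum Cramér-Rao bound [1, 2], which says that a locally unbiased estimate has variance at least $1/\mathcal F$, where $\mathcal F$ is the quantum Fisher information. When few samples are available, however, a variance can say little about the error one will actually see.

Meyer *et al.* [3] therefore ask for the smallest tolerance that can be met with probability $\eta$, whatever the value of $t$. Their Cramér-Rao-like bound [3, Theorem 18] states that this tolerance is at least
$$
\sqrt{\frac{L}{\inf_t\mathcal F(t)}},\qquad L:=\log\frac1{4(1-\eta)},\tag{1}
$$
up to an explicit correction that involves the higher derivatives of the fidelity.

In this work, we give a short and self-contained proof of that theorem. The original proof compares the log-fidelity with an exponential series. It must then solve a transcendental equation and estimate the solution. We compare it with a geometric series, which leads to a quadratic equation. The comparison is cruder, yet it yields exactly the constant in the stated correction.

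The ingredients are classical. Comparing two parameter values is Le Cam's method [4], and Ref. [3] already combines it with an expansion of the log-fidelity. Our Cauchy-Schwarz step is that of Fuchs and Caves [5]. Replacing an exponential series by a geometric one is the standard device behind Bernstein's inequality [6]. Section S1 of the supplementary material gives a closer comparison with earlier work.

We summarize the results in Section I and fix the setting in Section II. Section III treats hypothesis testing, Section IV the Cramér-Rao-like bound, and Section V an example. We close with an open question and a discussion. The whole proof of the main theorem is in Section S2.

## I. Overview of our main results

*▷ An elementary proof of the single-shot Cramér-Rao-like bound.*

Theorem 4 contains Theorem 18 of Ref. [3]. Its proof uses only Lemma 3, which we prove from the definitions. No result of Ref. [3] is assumed.

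*▷ A weaker hypothesis.*

The correction in Ref. [3] is finite only if the Taylor series of the log-fidelity converges on the whole complex plane. Ours is finite at any parameter value where the radius of convergence is positive. This covers phase estimation with independent spins.

*▷ A smaller correction.*

If the parameter can be shifted in both directions, the odd Taylor coefficients cancel. Proposition 5 gives the resulting bound.

## II. Estimation with a fixed success probability

Let $t\mapsto\rho(t)$ be a family of states on a Hilbert space of any dimension, with $t$ in an interval $I$. A protocol is a POVM $Q$ on $\mathbb R$ whose outcome is the estimate. For a tolerance $\delta$, the effect that signals success at $t$ is $E_t:=Q([t-\delta,t+\delta])$.

**Definition 1** (Success probability and tolerance [3])**.** The optimal minimax success probability and the optimal minimax tolerance are
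$$
\overline\eta^*(\delta):=\sup_Q\inf_{t\in I}\operatorname{Tr}[\rho(t)E_t],\qquad
\overline\delta^*:=\inf\{\delta\ge0\mid\overline\eta^*(\delta)\ge\eta\}.
$$
For a prior density $\mu$ that vanishes outside $I$, the optimal Bayesian success probability is
$$
\eta^*(\delta,\mu):=\sup_Q\int \mathrm dt\,\mu(t)\operatorname{Tr}[\rho(t)E_t].
$$

Throughout, $3/4<\eta<1$ is fixed, so that $L>0$. With the fidelity $F(\rho,\sigma)=\lVert\sqrt\rho\sqrt\sigma\rVert_1$, we set
$$
\ell_t(\tau):=-\log F(\rho(t),\rho(t+\tau))^2,\qquad f_p(t):=\tfrac14\,\ell_t^{(p)}(0),\qquad \mathcal F(t):=8f_2(t).
$$
These are the coefficients and the quantum Fisher information used in the proof in Ref. [3]. The correction there is expressed through
$$
q:=\sup_t\,\sup_{p\ge3}\left|\frac{f_p(t)}{f_2(t)^{p/2}}\right|^{1/(p-2)},
$$
which presupposes $\mathcal F(t)>0$.

For Theorem 4 we adopt the two working assumptions of the original proof.

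- **(A1)** The expansion $\ell_t(\tau)=4\sum_{p\ge2}f_p(t)\tau^p/p!$ is valid inside its radius of convergence.
- **(A2)** The shifted parameter $t+\tau$, for $\tau>0$, belongs to $I$.

The first is explicit in Ref. [3] and the second is implicit. Remark 6 treats bounded intervals, for which (A2) fails at large shifts.

## III. From estimation to hypothesis testing

An estimate cannot be within $\delta$ of two values that are more than $2\delta$ apart. Every estimator is therefore also a test between such values. To state this, write
$$
P_s^*(\{A_i\}):=\sup\sum_i\operatorname{Tr}[A_iM_i],\qquad \overline P_s^*(\{\rho_i\}):=\sup\,\inf_i\operatorname{Tr}[\rho_iM_i],
$$
where the suprema run over POVMs $\{M_i\}$.

**Theorem 2** (Hypothesis testing bound [3, Theorem 10])**.** *Let the shifts $s_i$ be pairwise more than $2\delta$ apart, and let $(\lambda_i)$ be a probability vector. Then*
$$
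\eta^*(\delta,\mu)\le\int\mathrm dt\,P_s^*\big(\{\lambda_i\,\mu(t+s_i)\rho(t+s_i)\}\big),\qquad
\overline\eta^*(\delta)\le\inf_t\overline P_s^*\big(\{\rho(t+s_i)\}\big),
$$
*where the infimum is over those $t$ for which all $t+s_i$ lie in $I$.*

This is the starting point of Ref. [3], and we prove it in Section S4 for completeness. Our route does not need it. We use only the following statement, a form of Corollary 12 of Ref. [3], which can be read off a single effect of the estimator.

**Lemma 3** (Two-point bound)**.** *If $t,\,t+\tau\in I$ and $|\tau|>2\overline\delta^*$, then $\ell_t(\tau)\ge L$.*

## IV. The Cramér-Rao-like bound from a geometric series

Lemma 3 reduces the problem to asking how soon $\ell_t$ can reach the level $L$. It is convenient to measure half the shift in units of $1/\sqrt{\mathcal F(t)}$. The expansion in (A1) then reads
$$
\ell_t\!\left(\frac{2x}{\sqrt{\mathcal F(t)}}\right)=x^2+\sum_{p\ge3}a_p(t)\,x^p,\qquad a_p(t):=\frac4{p!}\,\frac{f_p(t)}{(2f_2(t))^{p/2}}.\tag{2}
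$$
Without the higher terms, the level $L$ would be reached at $x=\sqrt L$, which explains Eq. (1). If the coefficients grow at most geometrically, with ratio $b$, the right-hand side is at most $x^2/(1-bx)$. Setting this equal to $L$ gives the theorem.

**Theorem 4** (Non-asymptotic Cramér-Rao-like bound)**.** *Assume (A1) and (A2). Let $0\le b<\infty$ satisfy*
$$
|a_p(t)|\le b^{\,p-2}\quad\text{for all }p\ge3\tag{3}
$$
*at every $t$. Then*
$$
\overline\delta^*\ge\frac{\Gamma}{\sqrt{\inf_t\mathcal F(t)}},\qquad \Gamma:=\sqrt{L+\frac{b^2L^2}4}-\frac{bL}2.\tag{4}
$$
*If $q<\infty$, one may take $b=q/(3\sqrt2)$. For $q>0$, this choice gives*
$$
\frac{q}{6\sqrt2}\,L>\sqrt L-\Gamma>0.\tag{5}
$$

Equations (4) and (5) are the assertion of Theorem 18 of Ref. [3]. For $q=0$ we get $\Gamma=\sqrt L$, and for $q=\infty$ the original assertion is empty. The original statement also carries a proviso on the radius of convergence. We do not need it, because every shift used in the proof automatically lies inside that radius.

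Condition (3) is much weaker than $q<\infty$. By the Cauchy-Hadamard formula, it holds at $t$ for some finite $b$ exactly when the series (2) has a positive radius of convergence. A finite $q$ forces that radius to be infinite.

Since Lemma 3 does not depend on the sign of the shift, we can also use both signs at once.

**Proposition 5** (Two-sided bound)**.** *Suppose that (A1) and Eq. (3) hold at a point $t$, and put $\Gamma_2:=\sqrt{L/(1+b^2L)}$. If $I$ contains every point at distance less than $2\Gamma_2/\sqrt{\mathcal F(t)}$ from $t$, then*
$$
\overline\delta^*\ge\frac{\Gamma_2}{\sqrt{\mathcal F(t)}}.
$$

The proof is in Section S3. For $n$ copies, both $\ell_t$ and $\mathcal F$ are multiplied by $n$, so $b$ is divided by $\sqrt n$. At fixed $\eta$, the relative correction to Eq. (1) is thus $O(n^{-1/2})$ in Theorem 4 and $O(n^{-1})$ in Proposition 5.

## V. Phase estimation with independent spins

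Consider $n$ spins, each in the state $(|0\rangle+e^{-it}|1\rangle)/\sqrt2$, with $t\in[0,2\pi]$. Here $\ell_t(\tau)=-2n\log\cos(\tau/2)$ for $|\tau|<\pi$, and $\mathcal F=n$. The radius of convergence is $\pi$. Hence $q=\infty$ for every $n$, and the bound in terms of $q$ gives no information.

Condition (3) does hold. The product formula for the cosine gives
$$
\ell_t\!\left(\frac{2x}{\sqrt n}\right)=\sum_{k\ge1}\frac{2n}{k}\left(\frac{2x}{\pi\sqrt n}\right)^{2k}\sum_{j\ge1\text{ odd}}j^{-2k}.
$$
The inner sum is at most $\pi^2/8$, so we may take $b=2/(\pi\sqrt n)$. Since $2\Gamma_2/\sqrt n<2/(b\sqrt n)=\pi$, Proposition 5 applies at $t=\pi$. For every $n$, it gives
$$
\overline\delta^*\ge\sqrt{\frac{L}{n+4L/\pi^2}}.
$$

## VI. Future directions

We have not improved the leading constant $\sqrt L$, which comes from the two-point bound. In particular, our argument does not supply the asymptotically matching bounds that Ref. [3] asks for. It also leaves the following question.

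**Open Problem** (Optimal constant)**.** For given $\eta$ and $b$, what is the largest constant that can replace $\Gamma$ in Eq. (4)?

## VII. Discussion

The finite-sample Cramér-Rao-like bound rests on two facts. States that an estimator separates have small fidelity, and a power series with geometrically bounded coefficients cannot grow quickly. The special function in the original derivation comes only from the choice of majorant. With a geometric majorant, the constant $6\sqrt2$ is explained by the inequality $p!\ge2\cdot3^{p-2}$, and the bound extends to families as basic as a rotating qubit.

---

# Supplementary Material

## S1. Relation to prior art

The only earlier proof of the bound that we know of is the one in Ref. [3]. It has five steps.

1. It proves the multi-hypothesis testing bound, obtaining the minimax form by optimizing over priors.
2. It bounds the binary testing error by applying data processing for the fidelity to direct sums of weighted states.
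3. It majorizes the Taylor series of the log-fidelity by an exponential series.
4. It solves the resulting equation by computer algebra, in terms of the branch $W_{-1}$ of the Lambert function.
5. It estimates the solution with Theorem 1 of Ref. [7], which itself rests on two calculus lemmas.

We keep the idea of expanding the log-fidelity between two parameter values. A direct use of Cauchy-Schwarz, as in Ref. [5], replaces steps 1 and 2. A geometric series replaces step 3, after which steps 4 and 5 are not needed. Condition (3) is the analogue of Bernstein's moment condition, and the factorial estimate is the one that leads from Bennett's inequality to Bernstein's [6]. What we add is the observation that these devices give Eq. (5) with no loss, together with the two strengthenings in Section IV.

Fidelity was used earlier to bound mean-squared errors in Refs. [8, 9], and Ref. [10] bounds the size of confidence regions through hypothesis testing. In classical statistics, Ref. [11] develops the two-point method at a fixed confidence level, and Ref. [12] proves a high-probability Cramér-Rao bound for smoothed location families.

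## S2. Proof of the Cramér-Rao-like bound

*Proof of Lemma 3.* Write $\rho=\rho(t)$ and $\sigma=\rho(t+\tau)$, and fix $\varepsilon>1-\eta$. By Definition 1, there are a tolerance $\delta<|\tau|/2$ and a protocol that fails with probability at most $\varepsilon$ at every parameter value. An estimate within $\delta$ of $t$ is a failure at $t+\tau$, so
$$
\operatorname{Tr}[\sigma E_t]\le\varepsilon,\qquad \operatorname{Tr}[\rho(\mathbb I-E_t)]\le\varepsilon .
$$
By the polar decomposition, $F(\rho,\sigma)=\operatorname{Tr}[U\sqrt\rho\sqrt\sigma]$ for some $U$ with $\lVert U\rVert_\infty\le1$. For any effect $M$, the Cauchy-Schwarz inequality applied to $U\sqrt\rho\sqrt M$ and $\sqrt M\sqrt\sigma$ gives
$$
\big|\operatorname{Tr}[U\sqrt\rho\,M\sqrt\sigma]\big|\le\sqrt{\operatorname{Tr}[\rho M]\operatorname{Tr}[\sigma M]}.
$$
Adding the cases $M=E_t$ and $M=\mathbb I-E_t$ yields $F(\rho,\sigma)\le2\sqrt\varepsilon$. Letting $\varepsilon\downarrow1-\eta$, we obtain $F(\rho,\sigma)^2\le e^{-L}$. ∎

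*Proof of Theorem 4.* The number $\Gamma$ is the positive root of $\Gamma^2=L(1-b\Gamma)$. In particular, $b\Gamma<1$.

Suppose that $\overline\delta^*\sqrt{\mathcal F(t)}<x<\Gamma$ for some $t$ and $x$. As $bx<1$, Eq. (3) places $x$ inside the radius of convergence of the series (2). The shift $2x/\sqrt{\mathcal F(t)}$ exceeds $2\overline\delta^*$, so Lemma 3 gives
$$
L\le\ell_t\!\left(\frac{2x}{\sqrt{\mathcal F(t)}}\right)\le\frac{x^2}{1-bx}<\frac{\Gamma^2}{1-b\Gamma}=L.\tag{6}
$$
This is a contradiction. Hence $\overline\delta^*\ge\Gamma/\sqrt{\mathcal F(t)}$ for every $t$, which is Eq. (4).

Next, the definition of $q$ and the inequality $p!\ge2\cdot3^{p-2}$ give
$$
|a_p(t)|\le\frac2{p!}\left(\frac q{\sqrt2}\right)^{p-2}\le\left(\frac q{3\sqrt2}\right)^{p-2},\tag{7}
$$
so $b=q/(3\sqrt2)$ is allowed. Finally, for $b>0$,
$$
\sqrt L<\sqrt{L+b^2L^2/4}<\sqrt L+bL/2 .
$$
Subtracting $bL/2=qL/(6\sqrt2)$ throughout and rearranging gives Eq. (5). ∎

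## S3. Refinements of the argument

Nothing in this section is needed for Theorem 4.

*Proof of Proposition 5.* We have $\Gamma_2^2=L(1-b^2\Gamma_2^2)$, so $b\Gamma_2<1$. Suppose that $\overline\delta^*\sqrt{\mathcal F(t)}<x<\Gamma_2$. Apply Lemma 3 to both shifts $\pm2x/\sqrt{\mathcal F(t)}$ and average. The odd terms of Eq. (2) cancel, leaving
$$
L\le x^2+\sum_{k\ge2}a_{2k}(t)\,x^{2k}\le\frac{x^2}{1-b^2x^2}<\frac{\Gamma_2^2}{1-b^2\Gamma_2^2}=L,
$$
a contradiction. ∎

**Remark 6** (Bounded intervals)**.** Equation (6) uses a single point $t$. It needs (A1) and (A2) only for shifts just above $2\overline\delta^*$, as does the original proof, and negative shifts serve equally well. In a bounded interval, every shift of size less than $|I|/2$ is available in at least one direction. Without (A2), the same proof therefore gives
$$
\overline\delta^*\ge\min\left\{\frac{|I|}4,\ \frac{\Gamma}{\sqrt{\inf_t\mathcal F(t)}}\right\}.
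$$
Some cap of this kind is unavoidable, since always reporting the midpoint achieves the tolerance $|I|/2$.

**Remark 7** (The constant inside the original proof)**.** The statement in Ref. [3] specifies its constant only through Eq. (5). Its proof produces the positive root $\Gamma_0$ of $h(x)=L$, where
$$
h(x):=x^2\sum_{p\ge2}\frac2{p!}\left(\frac{qx}{\sqrt2}\right)^{p-2}.
$$
Our argument covers this value too, without solving for it. By the first inequality in Eq. (7), we may run Eq. (6) with the increasing function $h(x)$ in place of $x^2/(1-bx)$. This proves the bound with $\Gamma_0$. For $0<q<\infty$ and $b=q/(3\sqrt2)$, we have $x^2<h(x)\le x^2/(1-bx)$ on $0<x<1/b$. Thus $\Gamma\le\Gamma_0<\sqrt L$, and $\Gamma_0$ also satisfies Eq. (5).

## S4. Proof of the hypothesis testing bound

The argument is that of Ref. [3], except that the minimax case needs no optimization over priors.

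*Proof of Theorem 2.* Fix a protocol $Q$ and put $g(u):=\operatorname{Tr}[\rho(u)E_u]$. The windows around the points $t+s_i$ are disjoint, so $\sum_iE_{t+s_i}\le\mathbb I$. Adding the remainder to one of these effects gives a test that identifies each $\rho(t+s_i)$ with probability at least $g(t+s_i)$. Therefore
$$
\overline P_s^*\big(\{\rho(t+s_i)\}\big)\ge\inf_{u\in I}g(u),
$$
$$
P_s^*\big(\{\lambda_i\,\mu(t+s_i)\rho(t+s_i)\}\big)\ge\sum_i\lambda_i\,\mu(t+s_i)\,g(t+s_i).
$$
The integral of the last sum over $t$ equals $\int\mathrm du\,\mu(u)g(u)$. Taking the supremum over $Q$ proves both claims. ∎
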